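# A NECESSARY AND SUFFICIENT CONDITION FOR THE EXISTENCE OF OPTIMAL CONTROLS OF STRONGLY NONLINEAR PARABOLIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We characterize the bounded control operators $B:E\to W^{-m,q}(G)$, with $E$ separable and reflexive, for which optimal controls always exist for the Dirichlet problem $\dot x+(-1)^m\mathrm{div}^m a(D^mx)=g+Bu$. The flux $a$ is monotone with standard $p$-structure, $p\ge2$, $1/p+1/q=1$, and need not be smooth or variational. For $p>2$ the condition is that $B$ be compact into $W^{-m,r}(G)$, $1<r<q$. For $p=2$, compactness is needed exactly for those derivatives of the linearized state on which $a$ depends nonlinearly. When the condition fails, some quadratic tracking problem with a bounded closed convex control set has no solution. The case $p=2$ rests on a nonlinear Choquet–Deny theorem.

**Keywords.** Monotone operator, Noncompact control operator, Existence of optimal controls, Young measure.

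## 1. Introduction

For a linear parabolic system on an evolution triple $X\hookrightarrow H\hookrightarrow X^*$, convex optimal control problems with bounded control sets are solvable for every bounded control operator $B:E\to X^*$ (Lions [2]). For nonlinear systems the control is usually made to act through a space compactly embedded in $X^*$; see Papageorgiou [3] and Casas, Fernández and Yong [4].

Zhang and Xiang [1] proposed to let the right-hand side $f(t,x,u)$ take values in all of $X^*$, with parabolic equations of order $2m$ as the model. Their Hypothesis (F\*\*) requires weakly convergent controls to give right-hand sides converging strongly in $L^q(I,X^*)$. Applied to $u+r_n(t)v$, with $r_n$ the Rademacher functions, it forces $f$ to be independent of $u$. So the question remains which $X^*$-valued controls a nonlinear system can accept.

We answer it for systems of order $2m$ whose flux has standard $p$-structure, $p\geq2$ (Hypothesis (S) below), and in which the control enters linearly.

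- If $p>2$, optimal controls exist for all data if and only if $B$ is compact into $W^{-m,r}$, where $1<r<q$ (Theorem 2). Controls may concentrate, but they may not oscillate in space. The condition is the same for all fluxes.
- If $p=2$ and the flux depends only on $D^mx$, the exact condition involves the directions in which the flux is affine (Theorem 3). It is empty for a linear flux, and it is the previous condition when there is no such direction.

Compactness into $W^{-m,r}$ is also sufficient for Leray–Lions operators with the nonmonotone perturbations of [1] (Theorem 1).

The sufficiency proofs belong to the line of work on almost everywhere convergence of gradients (Boccardo and Murat [5]) and on div–curl lemmas that tolerate concentration (Conti, Dolzmann and Müller [6]; Zhikov and Pastukhova [7]). They use the truncation and multiplier technique of Fonseca and Müller [8]. Our main contribution is necessity. Counterexamples with controls in the coefficients go back to Murat [9], and Pedregal [10] studies existence and relaxation for steady quasilinear equations. We know of no earlier necessary and sufficient condition on an arbitrary $B$.

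For $p=2$ we need a rigidity statement (Lemma 4), which is a nonlinear analogue of the Choquet–Deny theorem [11]. Its proof combines the martingale approach to that theorem [12] with Fitzpatrick's function [13].

## 2. Preliminaries

Let $G\subset\mathbb R^d$ be bounded and open, $I=[0,T]$ and $G_T=(0,T)\times G$. Let $m,N\ge1$, $2\le p<\infty$ and $1/p+1/q=1$. **We fix any $r\in(1,q)$.** The derivative $D^mx$ of $x:G\to\mathbb R^N$ takes values in the Euclidean space $\mathbb M$ of symmetric $\mathbb R^N$-valued $m$-tensors. Put
$$X=W_0^{m,p}(G,\mathbb R^N),\quad H=L^2(G,\mathbb R^N),\quad V=L^p(I,X),\quad W_{pq}=\{x\in V:\dot x\in V^*\}.$$
The norms of $X$ and $H$ are $\|x\|=\|D^mx\|_p$ and $|x|$. Define $\delta=(-1)^m\mathrm{div}^m$ by $\langle\delta\sigma,v\rangle=\int\sigma\cdot D^mv$. Then $X^*=\delta L^q(G)$, $V^*=\delta L^q(G_T)$ and $W^{-m,r}(G)=\delta L^r(G)$.

Let $Y$ be a separable reflexive Banach space with $X\hookrightarrow Y\hookrightarrow H$, the first embedding being compact. The space $W_{pq}$ embeds continuously in $C(I,H)$, and compactly in $L^p(I,Y)$ and $L^p(I,W_0^{m-1,p})$ ([14]). The control space $E$ is a separable reflexive Banach space, and $B:E\to X^*$ is linear and bounded.

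**Young measures** ([15]). Countably many sequences, each bounded in some $L^s$ with $s>1$, generate a joint Young measure along a subsequence. At almost every point we regard it as the joint law of random vectors. These are denoted by the same letters without the index $n$, and $\mathbb E$ is the expectation. For a sequence $(\eta_n)$ bounded in $L^s$ we use the following facts.

- $\mathbb E|\eta|^s$ is integrable.
- If $\Psi$ is a Carathéodory function and $\Psi(\cdot,\eta_n)$ is uniformly integrable, then $\Psi(\cdot,\eta_n)\rightharpoonup\mathbb E\Psi(\cdot,\eta)$ in $L^1$.
- $\eta_n\to0$ in measure if and only if $\eta=0$. Adding a sequence that tends to zero in measure does not change the Young measure.

**Tame families.** Let $r<s<\infty$. A family of functions on $\mathbb R^{1+d}$ is *$s$-tame* if, for every $\varepsilon>0$, its members split as $f=f'+f''$ with $\|f''\|_s\le\varepsilon$ and with the $f'$ forming a bounded set in each $L^{s'}$, $1<s'<\infty$.

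(T1) Tameness is preserved by sums, and by families of linear operators that are uniformly bounded on each $L^{s'}$.

(T2) Within an $s$-tame family, $\|f\|_r\to0$ implies $\|f\|_s\to0$. Indeed $|f|\le\min(|f|,|f'|)+|f''|$, and the minimum is small in $L^r$ and bounded in $L^{2s}$.

(T3) Let $(f_n)$ be bounded in $L^s$ and supported in a fixed bounded set. Along a subsequence there are truncations $\tilde f_n$, at levels tending to infinity, with $|\tilde f_n|^s$ uniformly integrable (see [8]). They are $s'$-tame for $r<s'\le s$, and $f_n-\tilde f_n\to0$ in $L^r$.

**Regular sequences.** Let $\Lambda=(1-\Delta)^{1/2}$, and let $M_h$ be convolution with an even mollifier of radius $h$. Both act in the space variable $z$. A bounded sequence $(k_n)$ in $V^*$ is *regular* if
$$\lim_{h\to0}\sup_n\|(1-M_h)\Lambda^{-m}(\varphi k_n)\|_{L^r(\mathbb R^{1+d})}=0\quad\text{for all }\varphi\in C_c^\infty(G_T).$$
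Sums of regular sequences are regular. So are sequences that converge in $V^*$, and sequences bounded in $L^q(I,W^{1-m,q})$.

If $B$ is compact into $W^{-m,r}(G)$ and $(u_n)$ is bounded in $L^q(I,E)$, then $(Bu_n)$ is regular. This is because $\{\Lambda^{-m}(\varphi(t)Bu):t\in I,\ \|u\|_E\le1\}$ is relatively compact in $L^r(\mathbb R^d)$.

**Lemma 1.** *Let $w_n\rightharpoonup0$ in $W_{pq}$, let $(\sigma_n)$ be bounded in $L^q(G_T,\mathbb M)$, and let $k_n=\dot w_n+\delta\sigma_n$ be regular. If $(\eta_n,\sigma_n)=(D^mw_n,\sigma_n)$ generates a Young measure, then $\mathbb E[\sigma\cdot\eta]=0$ a.e. on $G_T$.*

**Proof.** Fix $\varphi\in C_c^\infty(G_T)$. The operator $\Gamma=\Lambda^{-m}\delta$ and its adjoint $\Gamma^*=D^m\Lambda^{-m}$ are bounded on every $L^s$, $1<s<\infty$. Put
$$y_n=\Lambda^m(\varphi w_n),\qquad s_n=\Lambda^{-m}\partial_t(\varphi w_n)=\kappa_n-\Gamma(\varphi\sigma_n).$$
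Here $\kappa_n=\Lambda^{-m}(\varphi k_n+l_n)$, where $l_n=w_n\partial_t\varphi+\delta(\varphi\sigma_n)-\varphi\,\delta\sigma_n$ is bounded in $L^r(\mathbb R,W^{1-m,r})$. Hence $\sup_n\|(1-M_h)\kappa_n\|_r\to0$ as $h\to0$.

Let $\tilde\eta_n$ and $\tilde\sigma_n$ be the truncations (T3) of $\varphi\eta_n$ in $L^p$ and of $\varphi\sigma_n$ in $L^q$. Write $\varphi k_n+l_n=\sum_{|\alpha|\le m}D^\alpha g_{\alpha,n}$, with $g_{\alpha,n}$ bounded in $L^q$ and supported in $\operatorname{supp}\varphi$. Truncate these functions too, and set
$$\tilde\kappa_n=\Lambda^{-m}\sum D^\alpha\tilde g_{\alpha,n},\qquad\tilde y_n=\Gamma\tilde\eta_n,\qquad\tilde s_n=\tilde\kappa_n-\Gamma\tilde\sigma_n .$$
These three sequences are $q$-tame, and $(\tilde y_n)$ is also $p$-tame. They differ from $\kappa_n,y_n,s_n$ by terms tending to zero in $L^r$. For $y_n$ this uses $\delta D^m=(-\Delta)^m$ and $w_n\to0$ in $L^p(I,W^{m-1,p})$. We now compute three limits.

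(i) Since $\Gamma^*y_n=D^m(\varphi w_n)$, we have $\Gamma^*\tilde y_n-\tilde\eta_n\to0$ in $L^r$, hence in $L^p$ by (T2). The products $\tilde\sigma_n\cdot\tilde\eta_n$ are uniformly integrable, so
$$\int\Gamma\tilde\sigma_n\cdot\tilde y_n\to\int\varphi^2\,\mathbb E[\sigma\cdot\eta].$$

(ii) By (T1) and (T2), $\limsup_n\|(1-M_h)\tilde\kappa_n\|_q\to0$ as $h\to0$. For fixed $h$ we have $M_hy_n\to0$ in $L^r$, hence $M_h\tilde y_n\to0$ in $L^p$. Therefore $\int\tilde\kappa_n\cdot\tilde y_n\to0$.

(iii) We have $s_n=\Theta y_n$, where $\Theta=\partial_t\Lambda^{-2m}$ has symbol $i\vartheta$ with $\vartheta=\tau(1+|\zeta|^2)^{-m}$. Let $S_\lambda$ have symbol $(1+\vartheta^2/\lambda^2)^{-1}$.

For $\lambda=1$, the symbols of $S_\lambda$ and $\lambda^{-1}\Theta S_\lambda$ remain bounded under all products of the operators $\tau\partial_\tau$ and $\zeta_j\partial_{\zeta_j}$. By the Marcinkiewicz theorem ([16], Ch. IV) both operators are bounded on every $L^s$, $1<s<\infty$. A dilation of time shows that their norms do not depend on $\lambda$.

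Now $(1-S_\lambda)y_n=-\lambda^{-2}\Theta S_\lambda s_n$ is $O(1/\lambda)$ in $L^r$. By (T1) and (T2), $\limsup_n\|(1-S_\lambda)\tilde y_n\|_p\to0$ as $\lambda\to\infty$. For fixed $\lambda$, the sequence $S_\lambda\tilde s_n-\Theta S_\lambda\tilde y_n$ is $q$-tame and tends to zero in $L^r$, hence in $L^q$. Finally $\int\Theta S_\lambda\tilde y_n\cdot\tilde y_n=0$, because $\Theta S_\lambda$ is skew on $L^2$. As $S_\lambda$ is symmetric, we obtain $\int\tilde s_n\cdot\tilde y_n\to0$.

Since $\Gamma\tilde\sigma_n=\tilde\kappa_n-\tilde s_n$, the three limits give $\int\varphi^2\mathbb E[\sigma\cdot\eta]=0$ for every $\varphi$. ∎

## 3. Existence of Optimal Controls

Given $g\in V^*$ and $x_0\in H$, we consider solutions $x\in W_{pq}$ of
$$\dot x(t)+A(t,x(t))=f(t,x(t))+g(t)+Bu(t),\qquad x(0)=x_0. \tag{3.1}$$
Write $\theta(x)=(x,Dx,\dots,D^{m-1}x)$.

**Hypothesis (A).** The operator $A$ is given by
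$$\langle A(t,x),v\rangle=\int_G\big[a(t,z,\theta(x),D^mx)\cdot D^mv+a'(t,z,\theta(x),D^mx)\cdot\theta(v)\big]dz,$$
where

- (a) $a,a'$ are Carathéodory functions with $|a|+|a'|\le\alpha(t,z)+C(|\theta|+|\xi|)^{p-1}$, $\alpha\in L^q(G_T)$;
- (b) $\xi\mapsto a(t,z,\theta,\xi)$ is strictly monotone;
- (c) $\langle A(t,x),x\rangle\ge c\|x\|^p-C|x|^2-\psi_1(t)$, with $c>0$ and $\psi_1\in L^1(I)$.

**Hypothesis (F).** The map $f:I\times Y\to X^*$ satisfies

- (a) $f$ is measurable in $t$ and continuous in $x$;
- (b) $\|f(t,x)\|_*\le\beta(t)+C\|x\|_Y^{p-1}$, with $\beta\in L^q(I)$;
- (c) $\langle f(t,x),x\rangle\le\psi_2(t)$ for $x\in X$, with $\psi_2\in L^1(I)$.

**Hypothesis (C).** $B$ is compact as an operator from $E$ into $W^{-m,r}(G)$.

Under (A) and (F), the energy estimate shows that controls bounded in $L^q(I,E)$ give solutions bounded in $W_{pq}$. Moreover, $x_n\rightharpoonup x$ in $W_{pq}$ implies $f(\cdot,x_n)\to f(\cdot,x)$ in $V^*$, and $x_n(t)\rightharpoonup x(t)$ in $H$ for every $t$.

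**Lemma 2.** *Assume (A), (F) and (C). Let $(x_n,u_n)$ satisfy (3.1), with $x_n\rightharpoonup x$ in $W_{pq}$ and $u_n\rightharpoonup u$ in $L^q(I,E)$. Then $D^mx_n\to D^mx$ in $L^1(G_T)$, and $(x,u)$ satisfies (3.1).*

**Proof.** Put $w_n=x_n-x$ and $\sigma_n=a(\cdot,\theta(x_n),D^mx_n)$. Then $\dot w_n+\delta\sigma_n$ is the sum of $Bu_n$, a sequence converging in $V^*$, and a sequence bounded in $L^q(I,W^{1-m,q})$. It is therefore regular. Along any subsequence generating a Young measure, Lemma 1 and $\mathbb E\eta=0$ give
$$\mathbb E\big[\big(a(\cdot,\theta(x),D^mx+\eta)-a(\cdot,\theta(x),D^mx)\big)\cdot\eta\big]=0 .$$
By (A)(b), $\eta=0$. Thus $D^mx_n\to D^mx$ in measure, hence in $L^1$. By (A)(a), $A(\cdot,x_n)\rightharpoonup A(\cdot,x)$ in $V^*$, and we can pass to the limit in (3.1). ∎

The optimal control problem (P) is
$$J(x,u)=\phi_0(x(T))+\int_0^TL(t,x(t),u(t))\,dt\longrightarrow\inf$$
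over all pairs satisfying (3.1) with $u$ measurable and $u(t)\in U(t)$ a.e.

**Hypothesis (U).** $U$ is a measurable multifunction with nonempty closed convex values in $E$, and $\sup_{u\in U(t)}\|u\|_E\le\rho(t)$ with $\rho\in L^q(I)$.

**Hypothesis (L).** $L:I\times Y\times E\to[0,\infty]$ is measurable, lower semicontinuous in $(x,u)$ and convex in $u$. The function $\phi_0:H\to[0,\infty]$ is weakly sequentially lower semicontinuous.

**Hypothesis (J).** Some admissible pair has finite cost.

State and terminal constraints are included through the value $+\infty$.

**Theorem 1.** *Under (A), (F), (C), (U), (L) and (J), problem (P) has an optimal pair. This remains true if $Y$ is replaced by $W_0^{m,1}(G,\mathbb R^N)$ in (L).*

**Proof.** Take a minimizing sequence with $x_n\rightharpoonup x$ in $W_{pq}$ and $u_n\rightharpoonup u$ in $L^q(I,E)$. The admissible controls form a closed convex set, so $(x,u)$ is admissible by Lemma 2. We have $x_n(T)\rightharpoonup x(T)$, and $x_n\to x$ in $L^1(I,Y)$ and in $L^1(I,W_0^{m,1})$.

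By Balder's theorem [17], an integrand as in (L) defines a functional that is sequentially lower semicontinuous for strong $L^1$ convergence of $x$ and weak $L^1$ convergence of $u$. Hence $(x,u)$ is optimal. ∎

## 4. Necessary and Sufficient Conditions

We now fix the principal operator.

**Hypothesis (S).** $Ax=\delta a(\cdot,D^mx)$, where $a:G\times\mathbb M\to\mathbb M$ is measurable in $z$ and $a(z,0)=0$. For some $c_0,C_0>0$,

- (a) $(a(z,\xi)-a(z,\xi'))\cdot(\xi-\xi')\ge c_0(|\xi|+|\xi'|)^{p-2}|\xi-\xi'|^2$;
- (b) $|a(z,\xi)-a(z,\xi')|\le C_0(1+|\xi|+|\xi'|)^{p-2}|\xi-\xi'|$.

Then (A) holds, $\langle Ax-Ay,x-y\rangle\ge c_0\|x-y\|^p$, and $A:X\to X^*$ is bijective. For $f=0$, every control determines exactly one state ([14]).

By a *tracking problem* we mean (P) with $f=0$, a constant $g\in X^*$, any $x_0\in H$, a constant nonempty bounded closed convex set $U$, and
$$J(x,u)=\int_0^T|x(t)-y(t)|^2dt,\qquad y\in C(I,H).$$
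We compare two properties of the pair $(A,B)$.

**(E)** Problem (P) has an optimal pair for all data satisfying (F), (U), (L) and (J).

**(E₀)** Every tracking problem has an optimal pair.

Clearly (E) implies (E₀).

**Lemma 3.** *Assume (S) and (E₀). Let $(u_n)$ be bounded in $L^\infty(I,E)$, with*
$$\operatorname*{ess\,sup}_{t\in I}|\langle Bu_n(t),v\rangle|\to0\quad\text{for every }v\in X. \tag{4.1}$$
*For $f=0$ and any $g\in X^*$, $x_0\in H$, the corresponding states $x_n$ converge weakly in $W_{pq}$ to the state of the control $0$.*

**Proof.** Let $y$ be the weak limit of a subsequence, and put $k=\dot y+Ay-g$. Since $y(0)=x_0$, it suffices to prove $k=0$.

Otherwise there are $v\in X$ and $\varepsilon>0$ such that $|\langle k(t),v\rangle|>\varepsilon$ on a set of positive measure. Consider the tracking problem with target $y$ and
$$U=\{u:\|u\|_E\le\sup\nolimits_n\|u_n\|_\infty,\ |\langle Bu,v\rangle|\le\varepsilon\}.$$
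The controls $u_n$ are eventually admissible, so the infimum is $0$. An optimal pair would have state $y$, and so $Bu(t)=k(t)$ a.e. This is impossible with $u(t)\in U$. ∎

**Theorem 2.** *Assume (S) with $p>2$. Then (E), (E₀) and (C) are equivalent.*

**Proof.** By Theorem 1 we need only derive a contradiction from (E₀) and the failure of (C). Choose $u_n\rightharpoonup0$ in $E$ such that $k_n=Bu_n$ stays away from $0$ in $W^{-m,r}(G)$. For $x\in X$ put
$$R_nx=A^{-1}(Ax+k_n),\quad\eta_n^x=D^m(R_nx-x),\quad\sigma_n^x=a(\cdot,D^mR_nx)-a(\cdot,D^mx).$$
Then $\delta\sigma_n^x=k_n$, and $\|\eta_n^x\|_p$ is bounded independently of $n$ and $x$.

*Step 1: $R_nx\rightharpoonup x$ in $X$.* Let $\hat x$ be the weak limit of a subsequence. Let $x_n$ be the state with $g=Ax$, $x_0=\hat x$ and constant control $u_n$. Since $R_nx$ is a stationary solution of the same equation, monotonicity gives $|x_n(t)-R_nx|\le|\hat x-R_nx|\to0$. By Lemma 3 the constant $\hat x$ is the state of the control $0$. Thus $A\hat x=Ax$, and $\hat x=x$.

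*Step 2: $R_n$ increases a convex functional of linear growth.* Pass to a subsequence along which $(\eta^0_n,\sigma_n^0)$ generates a Young measure. If $\eta^0=0$ a.e., then $\sigma^0_n\to0$ in $L^r$, contrary to the choice of $k_n$. By Egorov's theorem there are therefore a compact set $Z\subset G$ of positive measure and a constant $M$ such that, on $Z$,
$$\mathbb E[\sigma^0\cdot\eta^0]\ge1/M,\qquad\mathbb E|\eta^0|^p+\mathbb E|\sigma^0|^q\le M,$$
and $\mathbb E[|\eta^0|^p1_{|\eta^0|>j}]\to0$ uniformly as $j\to\infty$.

Fix $x$, and take a further subsequence generating a joint Young measure with $(\eta_n^x,\sigma_n^x)$. Since $\delta(\sigma_n^x-\sigma_n^0)=0$, Lemma 1 applies to the time-independent sequences $R_n0$ and $R_nx-x$. It gives
$$\mathbb E[\sigma^x\cdot\eta^0]=\mathbb E[\sigma^0\cdot\eta^0],\qquad\mathbb E[\sigma^x\cdot\eta^x]=\mathbb E[\sigma^0\cdot\eta^x]. \tag{4.2}$$

Let $\ell>0$, and consider points of $Z$ at which $|D^mx|\le\ell$. The constants that follow depend on $\ell$, but not on $x$ or on the point. The second identity bounds $\mathbb E|\eta^x|^p$, and then (S)(b) bounds $\mathbb E|\sigma^x|^q$. For a fixed large $j$, the first identity yields
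$$\frac1{2M}\le j\,\mathbb E|\sigma^x|\le C\,\mathbb E\big(|\eta^x|+|\eta^x|^{p-1}\big).$$
By interpolation between $L^1$ and $L^p$, $\mathbb E|\eta^x|$ has a positive lower bound. Hence so does $\mathbb E\min(|\eta^x|,|\eta^x|^2)$.

The convex function $\Psi(\xi)=(1+|\xi|^2)^{1/2}$ satisfies
$$\Psi(\xi+\eta)-\Psi(\xi)-D\Psi(\xi)\cdot\eta\ge c_\ell\min(|\eta|,|\eta|^2)\quad\text{for }|\xi|\le\ell .$$
Since $\mathbb E\eta^x=0$ by Step 1, there is $\varepsilon_\ell>0$, independent of $x$, such that
$$\limsup_n\int_G\Psi(D^mR_nx)\ge\int_G\Psi(D^mx)+\varepsilon_\ell\,\big|Z\cap\{|D^mx|\le\ell\}\big|. \tag{4.3}$$

*Step 3: iteration.* Choose $x^0\in C_c^\infty(G)$ with $|\int_ZD^mx^0|=2$, and let $y^0=0$. Consider any pair $x,y\in X$ with
$$Ax-Ay=Ax^0,\qquad\Big|\int_ZD^m(x-y)\Big|>1. \tag{4.4}$$
Testing with $w=x-y$ and using (S)(a), we get $\int(|D^mw|^p+|D^mx|^{p-2}|D^mw|^2)\le C$. Hence
$$1\le\int_Z|D^mw|\le C\,\big|Z\cap\{|D^mx|\le\ell\}\big|^{1/q}+C\ell^{-(p-2)/2}.$$
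As $p>2$, we can fix $\ell$ so that the last term of (4.3) is at least some $2\varepsilon>0$ for all pairs (4.4).

By Step 1, if $(x,y)$ satisfies (4.4), so does $(R_nx,R_ny)$ for large $n$. Also $\|D^mR_nx\|_2^2\le\|D^mx\|_2^2+C$ for large $n$, with $C$ independent of $x$, because $\eta_n^x\rightharpoonup0$. Starting from $(x^0,y^0)$, we can thus construct pairs $(x^i,y^i)$ satisfying (4.4) and
$$\int_G\Psi(D^mx^{i+1})\ge\int_G\Psi(D^mx^i)+\varepsilon,\qquad\|D^mx^{i+1}\|_2^2\le\|D^mx^i\|_2^2+C .$$
The first inequality makes $\int\Psi(D^mx^i)$ grow linearly in $i$. The second makes it $O(\sqrt i)$. This is a contradiction. ∎

For the rest of this section, $p=2$ and $a$ is independent of $z$. So $a$ is any strongly monotone Lipschitz map with $a(0)=0$. For a map $b:\mathbb M\to\mathbb M$ with $b(0)=0$, put
$$b_\xi(\eta)=b(\xi+\eta)-b(\xi),\qquad\operatorname{Per}(b)=\{\tau:b_\tau=b\}.$$
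Equivalently, $\tau\in\operatorname{Per}(b)$ when $b_\xi(\tau)$ does not depend on $\xi$.

The set $\operatorname{Per}(a)$ is a closed subgroup of $\mathbb M$ on which $a$ is additive. Let $\mathcal N$ be the largest linear subspace it contains; this is the space of *affine directions* of $a$. Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. Then $\Pi\operatorname{Per}(a)$ is a discrete group.

Let $Q$ be the derivative of $a$ at any one point of differentiability. We have $Q\eta\cdot\eta\ge c_0|\eta|^2$ and $Q=a$ on $\mathcal N$, so
$$|a(\xi+\eta)-a(\xi)-Q\eta|\le C|\Pi\eta|\quad\text{for all }\xi,\eta. \tag{4.5}$$
Denote by $c_u\in W_{22}$ the solution of the linear system
$$\dot c+\delta(QD^mc)=Bu,\qquad c(0)=0. \tag{4.6}$$

**Hypothesis (K).** The linear map $Ku=\Pi D^mc_u$ sends the unit ball of $L^\infty(I,E)$ to a relatively compact subset of $L^1(G_T)$.

The necessity of (K) depends on the following rigidity statement.

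**Lemma 4.** *Let $\mathbb M_0\ni0$ be a countable dense subset of $\mathbb M$. Let $\eta_\xi$, $\xi\in\mathbb M_0$, be square integrable $\mathbb M$-valued random vectors on one probability space, and put $\sigma_\xi=a_\xi(\eta_\xi)$. Suppose that, for all $\xi,\xi'\in\mathbb M_0$,*
$$\mathbb E(\eta_\xi-\eta_{\xi'})=0,\quad\mathbb E(\sigma_\xi-\sigma_{\xi'})=0,\quad\mathbb E[(\sigma_\xi-\sigma_{\xi'})\cdot(\eta_\xi-\eta_{\xi'})]=0. \tag{4.7}$$
*Then $\eta_0\in\operatorname{Per}(a)$ almost surely.*

**Proof.** *Step 1: extension of the family.* Let $\mathcal B$ be the set of maps $b$ with $b(0)=0$ that are strongly monotone with constant $c_0$ and Lipschitz with constant $C_0$. It is a compact metric space under locally uniform convergence, and $(b,\xi)\mapsto b_\xi$ is continuous.

By (4.7), the pairs $(\eta_\xi,-\sigma_\xi)$ form a monotone subset of $L^2\times L^2$. Extend it to a maximal monotone operator $\mathcal M$. By Minty's theorem, for each $b\in\mathcal B$ there is a unique $\eta(b)\in L^2$ with
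$$-b(\eta(b))\in\mathcal M\eta(b). \tag{4.8}$$
Monotonicity gives $c_0\|\eta(b')-\eta(b)\|_2\le\|b'(\eta(b))-b(\eta(b))\|_2$. By dominated convergence, $\eta(b)$ and $b(\eta(b))$ depend continuously on $b$ in $L^2$. In particular they are bounded in $L^2$.

We have $\eta(a_\xi)=\eta_\xi$ on $\mathbb M_0$. Take this as the definition of $\eta_\xi$ for all $\xi\in\mathbb M$. Then (4.7) holds on all of $\mathbb M$.

*Step 2: two coupled walks.* Let $(\Xi_i,\Xi_i')$ be the Markov chain on $\mathbb M^2$ whose step from $(\xi,\xi')$ has the law of $(\xi+\eta_\xi,\xi'+\eta_{\xi'})$. Each component is itself a Markov chain, with the same kernel. We write $\mathbf E$ for expectation over paths. Put
$$\Delta_i=\Xi_i'-\Xi_i,\qquad\Sigma_i=a(\Xi'_i)-a(\Xi_i).$$
By (4.7), the processes $\Delta_i$, $\Sigma_i$ and $\Sigma_i\cdot\Delta_i$ are martingales. Since $c_0|\Delta_i|^2\le\Sigma_i\cdot\Delta_i$, the martingale $\Delta_i$ is bounded in $L^2$. It converges almost surely to some $\Delta_\infty$.

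*Step 3: the flux seen from the walk converges.* For $b\in\mathcal B$ and $y,s\in\mathbb M$, consider Fitzpatrick's gap function
$$F_b(y,s)=\sup_{e\in\mathbb M}\,(s-b(e))\cdot(e-y).$$
It satisfies
$$\frac{|s-b(y)|^2}{4C_0}\le F_b(y,s)\le\frac{|s-b(y)|^2}{4c_0}. \tag{4.9}$$
The supremum may be restricted to $|e-y|\le|s-b(y)|/c_0$, so $F$ is jointly continuous. By (4.9), $F_b$ determines $b$.

Put $b^i=a_{\Xi_i}$, so that $\Sigma_i=b^i(\Delta_i)$. For every starting pair $(\xi,\xi')$,
$$\mathbf EF_{b^1}(y,s)\ge\mathbf E[(s-\Sigma_1)\cdot(\Delta_1-y)]=(s-a_\xi(\xi'-\xi))\cdot(\xi'-\xi-y).$$
The left side does not depend on $\xi'$. Taking the supremum over $\xi'$ gives $\mathbf EF_{b^1}(y,s)\ge F_{a_\xi}(y,s)$.

Thus $F_{b^i}(y,s)$ is a bounded submartingale. Almost surely it converges for all $(y,s)$ in a countable dense set. By compactness of $\mathcal B$, the maps $b^i$ converge almost surely to a random $b^\infty\in\mathcal B$, and
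$$F_{a_\xi}(y,s)\le\mathbf EF_{b^\infty}(y,s)\quad\text{for all }y,s. \tag{4.10}$$
The corresponding limit for the second walk is $(b^\infty)_{\Delta_\infty}$.

*Step 4: the limit is periodic.* The function $\omega(b)=\mathbb E\operatorname{dist}(b_{\eta(b)},b)$ is continuous on $\mathcal B$, and
$$\mathbf E\,\omega(b^i)=\mathbf E\operatorname{dist}(b^{i+1},b^i)\to0.$$
So for almost every path, the random vector $\eta(b^\infty)$ takes its values in $\operatorname{Per}(b^\infty)$. All translates $(b^\infty)_\xi$ agree with $b^\infty$ on that set. By uniqueness in (4.8),
$$\eta\big((b^\infty)_{\Delta_\infty}\big)=\eta(b^\infty). \tag{4.11}$$

*Step 5: a zero–one law.* Let $\Phi$ be a continuous map from $\mathcal B$ to a Hilbert space. Suppose that $\Phi((b^\infty)_{\Delta_\infty})=\Phi(b^\infty)$ almost surely, for every starting pair. Then $\mathbf E\Phi(b^\infty)$ has the same value $\Phi_*$ for all starting points. By the Markov property, $\mathbf E[\Phi(b^\infty)\mid\Xi_0,\dots,\Xi_i]=\Phi_*$ for all $i$. Hence $\Phi(b^\infty)=\Phi_*$ almost surely.

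By (4.11) this applies to $\Phi(b)=\eta(b)$. So $\eta(b^\infty)$ equals a fixed $\eta_*\in L^2$ for almost every path, whatever the starting point.

Let $\tau$ belong to the support of the law of $\eta_*$. Since $\operatorname{Per}(b^\infty)$ is closed, Step 4 shows that $\tau\in\operatorname{Per}(b^\infty)$ almost surely. The zero–one law therefore applies to $\Phi(b)=b(\tau)$ as well, and $b^\infty(\tau)$ equals a constant $s$. Now (4.9) and (4.10), with $y=\tau$, give $a_\xi(\tau)=s$ for every $\xi$. Thus $\tau\in\operatorname{Per}(a)$.

It follows that every limit of translates $a_\xi$ agrees with $a$ on the support of the law of $\eta_*$. So $\eta_*$ also solves (4.8) for $b=a$, and $\eta_0=\eta_*\in\operatorname{Per}(a)$ almost surely. ∎

**Theorem 3.** *Assume (S) with $p=2$ and $a$ independent of $z$. Then (E), (E₀) and (K) are equivalent.*

**Proof.** *(K) implies (E).* Take a minimizing sequence with $x_n\rightharpoonup x$ and $u_n\rightharpoonup u$, as in Theorem 1. We need only show that $(x,u)$ satisfies (3.1).

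Put $c_n=c_{u_n-u}$, so that $c_n\rightharpoonup0$ in $W_{22}$. The controls with $\|v(t)\|_E\le2\rho(t)$ are uniformly approximated in $L^2(I,E)$ by bounded subsets of $L^\infty(I,E)$. Hence (K) gives $\Pi D^mc_n\to0$ in $L^1$.

Let $w_n=x_n-x-c_n$ and $\sigma_n=a(D^mx_n)-QD^mc_n$. Then
$$\dot w_n+\delta\sigma_n=f(\cdot,x_n)+g+Bu-\dot x$$
converges in $V^*$. By (4.5), $\sigma_n-a(D^mx+D^mw_n)\to0$ in measure. As in Lemma 2, Lemma 1 and strict monotonicity give $D^mw_n\to0$ in measure. Therefore $a(D^mx_n)=\sigma_n+QD^mc_n\rightharpoonup a(D^mx)$, as required.

*(E₀) implies (K).* Suppose that (E₀) holds and (K) fails.

*Step 1: choice of controls.* For some $\varepsilon>0$, the image of the unit ball under $K$ lies in the $\varepsilon$-neighbourhood of no compact set. Let $(v_j)$ be dense in $X$. Choose a finite subset $E_n$ of the unit ball of $E$ such that each $u$ in that ball has some $u'\in E_n$ with $|\langle B(u-u'),v_j\rangle|\le1/n$ for $j\le n$.

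Apply Lemma 2 to (4.6), with $B$ restricted to $\operatorname{span}E_n$. It shows that the $E_n$-valued controls have relatively compact image under $K$. Take a control in the unit ball whose image has distance at least $\varepsilon$ from that set, and subtract its measurable $E_n$-valued approximation. We obtain controls $u_n$ satisfying (4.1), $\|u_n\|_\infty\le2$ and
$$\|Ku_n\|_1\ge\varepsilon. \tag{4.12}$$

*Step 2: local identities.* For $y\in X$, let $y+w_n^y$ be the state with $g=Ay$, $x_0=y$ and control $u_n$. Put $\eta_n^y=D^mw_n^y$ and $\sigma_n^y=a_{D^my}(\eta_n^y)$. Then $\dot w_n^y+\delta\sigma_n^y=Bu_n$, and $w_n^y\rightharpoonup0$ in $W_{22}$ by Lemma 3. Taking weak limits, and applying Lemma 1 to differences, we find that every joint Young measure satisfies
$$\mathbb E\eta^y=0,\qquad\delta(\mathbb E\sigma^y)=0,\qquad\mathbb E[(\sigma^y-\sigma^{y'})\cdot(\eta^y-\eta^{y'})]=0. \tag{4.13}$$

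The last identity has two consequences. First, $\eta^y=\eta^{y'}$ wherever $D^my=D^my'$. Second, $c_0\mathbb E|\eta^y|^2\le\mathbb E[\sigma^y\cdot\eta^0+\sigma^0\cdot\eta^y]$, so that
$$|\mathbb E\sigma^y|\le C(\mathbb E|\eta^0|^2)^{1/2}\in L^2(G_T), \tag{4.14}$$
with $C$ independent of $y$.

*Step 3: application of Lemma 4.* Fix an open set $G'\Subset G$. For $\xi\in\mathbb M_0$ choose $y_\xi\in C_c^\infty(G)$ with $D^my_\xi=\xi$ on $G'$, and with $y_0=0$. From any subsequence extract one that generates a joint Young measure for all the $y_\xi$. Write $\eta_\xi,\sigma_\xi$ for the resulting random vectors.

We claim that $\mathbb E\sigma_\xi=\mathbb E\sigma_0$ a.e. on $I\times G'$. Take balls $O'\Subset O\Subset G'$, and $y\in C_c^\infty(O)$ with $D^my=\xi$ on $O'$. Along a further subsequence, the field $\mathbb E\sigma^y-\mathbb E\sigma_0$ vanishes outside $I\times O$, equals $\mathbb E\sigma_\xi-\mathbb E\sigma_0$ on $I\times O'$, and is annihilated by $\delta$.

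Test it with functions whose $m$-th derivative is constant on $O$. Its integral over $I'\times O$ is then seen to vanish for every interval $I'\subset I$. Letting $O'\uparrow O$ and using (4.14), we get $\int_{I'\times O}(\mathbb E\sigma_\xi-\mathbb E\sigma_0)=0$. This proves the claim.

Thus (4.7) holds at almost every point of $I\times G'$, and Lemma 4 gives $\eta_0\in\operatorname{Per}(a)$ there. Since $G'$ and the subsequence were arbitrary,
$$\operatorname{dist}(D^mw_n^0,\operatorname{Per}(a))\to0\quad\text{in }L^1(G_T). \tag{4.15}$$

*Step 4: removal of discrete periods.* For $0\le\lambda\le1$ let $x_n^\lambda$ be the state with $g=0$, $x_0=0$ and control $\lambda u_n$. Steps 2 and 3 apply to these controls, so (4.15) holds for each $x_n^\lambda$. Strong monotonicity gives $\|x_n^\lambda-x_n^{\lambda'}\|_V\le C|\lambda-\lambda'|$.

As $\Pi\operatorname{Per}(a)$ is discrete,
$$|e|\le\operatorname{dist}(e,\Pi\operatorname{Per}(a))+C|e|^2\quad\text{for }e\in\mathcal N^\perp.$$
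Apply this to $e=\Pi D^m(x_n^{(i+1)/j}-x_n^{i/j})$, integrate, and sum over $0\le i<j$. We get $\limsup_n\|\Pi D^mx_n^1\|_1\le C/j$ for every $j$. Hence $\Pi D^mx_n^1\to0$ in $L^1$.

Finally put $w_n=x_n^1-c_{u_n}$ and $\sigma_n=a(D^mx_n^1)-QD^mc_{u_n}$. Then $w_n\rightharpoonup0$ in $W_{22}$ and $\dot w_n+\delta\sigma_n=0$. By (4.5), $\sigma_n-QD^mw_n\to0$ in measure. Lemma 1 gives $D^mw_n\to0$ in $L^1$. Therefore $Ku_n\to0$ in $L^1$, contradicting (4.12). ∎

In two cases (K) can be read directly from $B$.

**Corollary.** *Let $a$ be as in Theorem 3.*

*(a) If $\mathcal N=\{0\}$, then (E) is equivalent to (C).*

*(b) If $N=1$, then (E) holds if and only if $u\mapsto\chi\,(\gamma\cdot D^m)Bu$ is compact from $E$ into $W^{-2m,r}(\mathbb R^d)$ for all $\gamma\in\mathcal N^\perp$ and $\chi\in C_c^\infty(G)$.*

**Proof.** Assume (K). Let $u_n\rightharpoonup0$ in $E$, regarded as constant controls, and put $c_n=c_{u_n}$. Then $c_n\to0$ in $L^2(G_T)$ and $\Pi D^mc_n\to0$ in $L^r(G_T)$. For $\psi\in C_c^\infty(0,T)$ with integral $1$,
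$$Bu_n=\int_0^T\big(\psi\,\delta(QD^mc_n)-\dot\psi\,c_n\big)\,dt .$$
If $\mathcal N=\{0\}$, this tends to zero in $W^{-m,r}(G)$. If $N=1$, the operator $\gamma\cdot D^m$ commutes with $\delta QD^m$, so $\chi(\gamma\cdot D^m)Bu_n\to0$ in $W^{-2m,r}$. This proves necessity in both cases. Sufficiency in (a) is Theorem 1.

For sufficiency in (b), let $u$ range over the unit ball of $L^\infty(I,E)$, and put $e_u=\gamma\cdot D^mc_u$. For $\varphi\in C_c^\infty(G_T)$,
$$(1+\partial_t+\delta QD^m)(\varphi e_u)=\varphi\,(\gamma\cdot D^m)Bu+l_u,$$
with $l_u$ bounded in $L^r(\mathbb R,W^{1-2m,r})$. By the Marcinkiewicz theorem, $(1+\partial_t+\delta QD^m)^{-1}\Lambda^{2m}$ is bounded on $L^r$. Hence $(1-M_h)(\varphi e_u)\to0$ in $L^r$ as $h\to0$, uniformly in $u$.

For fixed $h$, $M_h(\varphi e_u)$ depends continuously on $c_u$, which ranges over a relatively compact subset of $L^2(G_T)$. So $\{\varphi e_u\}$ is relatively compact in $L^r$. Since $\{e_u\}$ is bounded in $L^2(G_T)$, (K) follows. ∎

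## 5. Examples

**Controls at the critical exponent.** Let $mp<d$, and let $B$ be the embedding of $E=L^s(G,\mathbb R^N)$ in $X^*$, where $s$ is conjugate to $dp/(d-mp)$. This operator is not compact, but (C) holds by Rellich's theorem. Theorem 1 therefore gives optimal controls for Leray–Lions systems of any order.

**Controls on thin sets.** Suppose that every $Bu$ is supported in a fixed compact null set in $G$, such as an interface or a fractal. Write $Bu=\delta\sigma$ with $\|\sigma\|_q\le C\|u\|_E$. Take a cutoff $0\le\chi\le1$ equal to $1$ near that set. Then $Bu=\delta(\chi\sigma)+l$, where, for $\|u\|_E\le1$, the term $l$ is bounded in $W^{1-m,q}$ and
$$\|\chi\sigma\|_r\le C|\operatorname{supp}\chi|^{1/r-1/q}.$$
Thus (C) holds for every bounded operator of this kind.

**Controls in the flux.** Let $\omega\subset G$ be open and nonempty, and $E=L^2(\omega,\mathbb R^d)$. Consider
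$$\partial_tx-\operatorname{div}(|\nabla x|^{p-2}\nabla x)=g+\operatorname{div}(1_\omega u).$$
The controls $u_n=e_1\sin nz_1$ show that (C) fails. Property (E) holds for $p=2$. For every $p>2$, by Theorem 2, some tracking problem has no solution, however small $\omega$ is.

**Dependence on direction.** Let $G=(0,1)^2$ and $E=L^2(0,1)$. For $j=1,2$ consider
$$\partial_tx-\partial_1\big(\partial_1x+\tfrac12\sin\partial_1x\big)-\partial_2^2x=g+\partial_j\big(u(t,z_j)\big).$$
Here $\operatorname{Per}(a)=2\pi\mathbb Z\times\mathbb R$ and $\mathcal N^\perp=\mathbb Re_1$. Neither control operator satisfies (C). For $j=2$ we have $\partial_1Bu=0$, so (E) holds by the Corollary. For $j=1$ the controls $\sin nz_1$ violate the condition of the Corollary, so some tracking problem has no solution.

## References

[1] Z. H. Zhang and X. Xiang, Optimal control of a class of strongly nonlinear evolution systems, in S. Chen et al. (eds.), *Control of Distributed Parameter and Stochastic Systems*, IFIP, 1999.

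[2] J.-L. Lions, *Optimal Control of Systems Governed by Partial Differential Equations*, Springer, 1971.

[3] N. S. Papageorgiou, Optimal control of nonlinear evolution equations with nonmonotone nonlinearities, *J. Optim. Theory Appl.*, Vol. 77, pp. 643–660, 1993.

[4] E. Casas, L. A. Fernández and J. Yong, Optimal control of quasilinear parabolic equations, *Proc. Roy. Soc. Edinburgh A*, Vol. 125, pp. 545–565, 1995.

[5] L. Boccardo and F. Murat, Almost everywhere convergence of the gradients of solutions to elliptic and parabolic equations, *Nonlinear Anal.*, Vol. 19, pp. 581–597, 1992.

[6] S. Conti, G. Dolzmann and S. Müller, The div–curl lemma for sequences whose divergence and curl are compact in $W^{-1,1}$, *C. R. Math. Acad. Sci. Paris*, Vol. 349, pp. 175–178, 2011.

[7] V. V. Zhikov and S. E. Pastukhova, Lemmas on compensated compactness in elliptic and parabolic equations, *Trudy Mat. Inst. Steklova*, Vol. 270, pp. 110–137, 2010.

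[8] I. Fonseca and S. Müller, $\mathcal A$-quasiconvexity, lower semicontinuity, and Young measures, *SIAM J. Math. Anal.*, Vol. 30, pp. 1355–1390, 1999.

[9] F. Murat, Contre-exemples pour divers problèmes où le contrôle intervient dans les coefficients, *Ann. Mat. Pura Appl.*, Vol. 112, pp. 49–68, 1977.

[10] P. Pedregal, Existence and relaxation for optimal control governed by steady, quasilinear PDEs, arXiv:2401.10583, 2024.

[11] G. Choquet and J. Deny, Sur l'équation de convolution $\mu=\mu*\sigma$, *C. R. Acad. Sci. Paris*, Vol. 250, pp. 799–801, 1960.

[12] J. L. Doob, J. L. Snell and R. E. Williamson, Application of boundary theory to sums of independent random variables, in *Contributions to Probability and Statistics*, Stanford University Press, 1960.

[13] S. Fitzpatrick, Representing monotone operators by convex functions, *Proc. Centre Math. Anal. Austral. Nat. Univ.*, Vol. 20, pp. 59–65, 1988.

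[14] J.-L. Lions, *Quelques méthodes de résolution des problèmes aux limites non linéaires*, Dunod, 1969.

[15] P. Pedregal, *Parametrized Measures and Variational Principles*, Birkhäuser, 1997.

[16] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[17] E. J. Balder, Necessary and sufficient conditions for $L^1$-strong-weak lower semicontinuity of integral functionals, *Nonlinear Anal.*, Vol. 11, No. 12, 1987.
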